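# Gap-Adaptive Truncation for Differentially Private Query Evaluation with Foreign Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanism OPT² of Dong et al. answers select-join-aggregate (SJA) queries with foreign keys, self-joins and non-negative integer weights under $\varepsilon$-differential privacy. Its error is $O(DS\log\log DS/\varepsilon)$, where $DS$ is the largest contribution of a user in the given instance. The double logarithm is unavoidable in the worst case, but we show that it can often be removed. Our polynomial-time mechanism, *GapT*, replaces it by a *gap index* $\lambda\le\ln(1+\ln DS)$, which is large only if deleting a few users lowers the sensitivity enormously. For $\varepsilon\le1$ and constant failure probability, the error is $O((1+\lambda)B)$, where $B\le\lceil1/\varepsilon\rceil DS$ is the down-neighborhood lower bound. For constant $\varepsilon$, the gap index has constant expectation on any instance with polynomially bounded $DS$ whose users are sampled at a random scale. For queries whose join results can be reweighted individually, such as edge counting, we prove a matching lower bound around every instance: the optimality ratio of GapT is within a constant factor of the best ratio attainable over the instances obtained by shrinking the data of $O((1+\lambda)/\varepsilon)$ users.

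**Additional Key Words and Phrases:** Differential privacy, SJA query, foreign-key constraint, instance optimality

## 1 Introduction

Differential privacy (DP) requires that a released answer reveal little about any one user. In a relational database, a user owns all the tuples that reference it through foreign keys (FKs), and their number is unbounded. Noise calibrated to the worst possible user therefore destroys the answer.

*Example 1.1.* Let $R_1$ store customers, whose privacy we protect, and let $R_2$ store orders, each referencing one customer. The query $|R_1\bowtie R_2|$ counts the orders. One new customer can raise this count by any amount. If the tuples of $R_2$ instead reference two customers, the query needs a self-join and becomes edge counting under node-DP. □

### 1.1 The Truncation Mechanism

The usual remedy limits each user's contribution to a threshold $\tau$ and adds noise of scale $\tau/\varepsilon$. With self-joins, the limit is enforced by a linear program (LP) [8, 15]. The threshold itself has to be chosen privately.

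Dong et al. [8] solve this problem with OPT². For every SJA query $Q$ and instance $\mathbf I$, its error is, with probability at least $1-\beta$, at most

$$\frac{24\,DS(\mathbf I)}{\varepsilon}\ln\frac{4\log(2DS(\mathbf I))}{\beta},\tag{1}$$

where $DS(\mathbf I)$ is the largest change in $Q(\mathbf I)$ caused by deleting one user [8, Theorem 6.8]. Since $DS(\mathbf I)$ is a lower bound on the error in the down-neighborhood of $\mathbf I$, the *optimality ratio* is doubly logarithmic for constant $\varepsilon$. No mechanism has a ratio of smaller order on all instances [9].

### 1.2 The Issue with the Double Logarithm

The instances behind this impossibility result are very special.

*Example 1.2.* In Example 1.1, suppose that $k$ customers have $\Delta$ orders each and nobody else has any. If $\varepsilon k$ is well below $\ln\ln\Delta$, a private mechanism cannot tell which of the $\log\Delta$ possible scales these customers occupy, and it loses almost all of their orders. Suppose instead that the $i$th customer has $\lfloor\Delta/\sqrt i\rfloor$ orders. Then the smaller customers point to the scale of the larger ones, and the obstacle disappears. □

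Bound (1) charges both instances the same factor $\log\log\Delta$. We ask what the right factor is on a given instance, and whether one efficient mechanism can attain it everywhere.

### 1.3 Our Contributions

Let $\ell$ bound the number of users that one join result references. We regard the query, and hence $\ell$, as fixed. Let $\mathcal E(k)$ be the minimum over $\tau$ of the truncation bias plus $k\tau$. Then $\mathcal E(k)\le k\cdot DS(\mathbf I)$, and $\mathcal E(1/\varepsilon)$ measures the error of truncation with the best threshold chosen *non-privately*.

Our main result (Theorem 5.3) is a polynomial-time $\varepsilon$-DP mechanism, GapT, for all SJA queries with non-negative integer weights. For any chosen $\alpha\in(0,1]$, its error is, with probability at least $1-\beta$, at most

$$(1+\alpha)\,\mathcal E\!\left(\frac{\lambda(\mathbf I)+C_\alpha\ln(3/\beta)}{\varepsilon}\right),\tag{2}$$

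where $C_\alpha$ depends only on $\alpha$. The *gap index* $\lambda(\mathbf I)$ is roughly the largest $x$ such that deleting $O(\ell x/\varepsilon)$ users lowers the sensitivity by a factor of $\exp(e^x)$. It is at most $\ln(1+\ln DS(\mathbf I))$, so (2) is never of larger order than (1). For $\varepsilon\le1$ and constant $\beta\le 1/10$, we prove the following.

- **The ratio is often constant.** GapT has optimality ratio $O(1+\lambda(\mathbf I))$, measured against a lower bound that has the correct dependence on $\varepsilon$ (Corollary 5.4). The gap index is constant for the power law in Example 1.2. For constant $\varepsilon$, it also has constant expectation on *every* instance with polynomially bounded $DS$, once the users are sampled at a random scale (Theorem 7.1).
- **The bound is tight around every instance.** This holds for *itemized* queries, whose join results can be reweighted individually, as in Example 1.1. No mechanism improves on our ratio by more than a constant factor throughout a neighborhood in which $O((1+\lambda)/\varepsilon)$ users shrink their data (Theorem 6.3).
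- **The leading constant is sharp.** The factor 24 in front of the double logarithm becomes $1+\alpha$, and in the worst case it cannot be below 1 (Corollary 6.2).
- **The gain is not only in the analysis.** On some instances the actual error of OPT² exceeds that of GapT by a factor $\Omega(\log\log DS)$ (Proposition 8.1).

The upper bound extends to queries with projection (SPJA queries), in terms of the projection-free query as in [8]. Our results are asymptotic: $C_\alpha$ is large and we have not optimized it.

### 1.4 Organization

Sections 2 and 3 cover related work and preliminaries. Section 4 defines the benchmarks and the gap index, and Section 5 presents GapT. Section 6 proves the lower bound. Section 7 bounds the gap index of sampled instances, Section 8 analyzes OPT², and Section 9 discusses limitations.

## 2 Related Work

The privacy policy with FKs is due to Kotsogiannis et al. [16]. The truncation LP was introduced for graphs by Kasiviswanathan et al. [15] and extended to SJA and SPJA queries in [8]. Fractional deletion of users, which appears in the dual of this LP, was used by Chen and Zhou [5].

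Besides [8], the closest result is the generalized exponential mechanism of Raskhodnikova and Smith [21]. Given a finite bound $GS$ on the global sensitivity, running it on the thresholds $1,2,4,\dots,GS$ gives error $O(\mathcal E(\varepsilon^{-1}\log(\log(GS)/\beta)))$. Competing with the best threshold, and comparing truncated answers at two thresholds, are thus their ideas. What is new in (2) is the smaller argument of $\mathcal E$. The shifted inverse mechanism [12] and its extension to black-box functions [17] apply more generally. Under pure DP, their error is the effect of deleting a number of users logarithmic in the size of the output range. Dick et al. [7] study the benchmark of deleting $1/\varepsilon$ records, which we also use, and match it up to logarithmic factors. Dong and Yi [9] prove the doubly logarithmic lower bound by packing one instance per scale. Section 6 carries out such a packing around an arbitrary instance.

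Recent work addresses reductions from node-DP to edge-DP [13], fast graph projections and Lipschitz extensions [1], scalable SJA processing [20], and clipping bounds for vector sums [14]. We know of no earlier bound that depends on the gap index, and no matching per-instance lower bound on the ratio.

Our selection step is a variant of the sparse vector technique (SVT) [11], which [8, 9] also run over increasing thresholds. It borrows three known ideas: exploiting monotone queries [18], the exponential-weights form of SVT with Gumbel noise [10], and making the stopping rule cheap in privacy through a heavy-tailed random parameter [6, 19].

## 3 Preliminaries

### 3.1 Database Queries

We use the model of [8, 16]. The tuples of the primary private relation are called *users*. For a set $U$ of users, $\mathbf I-U$ is obtained by deleting them and every tuple that references them. Two instances are *neighbors* if one is obtained from the other by deleting one user in this way.

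On an instance $\mathbf I$, an SJA query has join results $q_j$ with non-negative integer weights $\psi_j$, each determined by $q_j$, and $Q(\mathbf I)=\sum_j\psi_j$. We discard results of weight 0. Let $D_j$ be the set of users that $q_j$ references. We have $1\le|D_j|\le\ell$; results that reference no user are public and can be added separately. As in [8], queries are complete, so the join results of $\mathbf I-U$ are exactly those with $D_j\cap U=\emptyset$. Define

$$S(\mathbf I,v)=\sum_{j:\,v\in D_j}\psi_j,\qquad DS^{(k)}(\mathbf I)=\max_{|U|\le k}\bigl(Q(\mathbf I)-Q(\mathbf I-U)\bigr).$$

Thus $DS(\mathbf I)=DS^{(1)}(\mathbf I)=\max_vS(\mathbf I,v)$. Deleting users never increases these quantities. We write $x_+=\max(x,0)$ and $\ln^+x=\ln\max(x,1)$.

### 3.2 Differential Privacy

A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(\mathbf I)\in E]\le e^\varepsilon\Pr[M(\mathbf I')\in E]$ for all neighbors $\mathbf I,\mathbf I'$ and all events $E$. We use three standard facts [11]. Adding $Lap(\tau/\varepsilon)$ to a function of sensitivity $\tau$ is $\varepsilon$-DP. Privacy parameters add under adaptive composition. For instances $k$ neighbor steps apart, the inequality holds with $e^{k\varepsilon}$ (group privacy).

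### 3.3 The Truncation LP

For real $\tau\ge0$, let

$$Q(\mathbf I,\tau)=\max\Bigl\{\sum_ju_j\;:\;0\le u_j\le\psi_j\ \ \forall j,\quad\sum_{j:\,v\in D_j}u_j\le\tau\ \ \forall v\Bigr\}.$$

With $x(D_j)=\sum_{v\in D_j}x_v$, LP duality gives

$$Q(\mathbf I,\tau)=\min_{x\ge0}\Bigl\{\tau\|x\|_1+\sum_j\psi_j\bigl(1-x(D_j)\bigr)_+\Bigr\}.\tag{3}$$

**Lemma 3.1.**

1. *If $\mathbf I=\mathbf I'-\{v\}$, then $0\le Q(\mathbf I',\tau)-Q(\mathbf I,\tau)\le\tau$.*
2. *$Q(\mathbf I,\cdot)$ is nondecreasing and concave, and it equals $Q(\mathbf I)$ for $\tau\ge DS(\mathbf I)$.*
3. *$Q(\mathbf I,\tau)=\tau\,Q(\mathbf I,1)$ for $0\le\tau\le1$.*

*Proof.* As in [8, Lemma 5.3], a solution for $\mathbf I$ extends by zeros to $\mathbf I'$, and restricting a solution for $\mathbf I'$ loses at most $\tau$. This proves part 1. Monotonicity and concavity follow from (3), and $u=\psi$ is feasible when $\tau\ge DS(\mathbf I)$. For $\tau\le1$, the user constraints imply $u_j\le1\le\psi_j$, so the LP is homogeneous in $\tau$. □

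## 4 Instance Optimality and the Gap Index

*The Lower Bound.* The following two-point argument is standard [3, 7, 12].

**Lemma 4.1.** *Let $U$ attain $DS^{(k)}(\mathbf I)$, and suppose $\beta(1+e^{\varepsilon k})<1$. No $\varepsilon$-DP mechanism has error less than $DS^{(k)}(\mathbf I)/2$ with probability at least $1-\beta$ on each of $\mathbf I$ and $\mathbf I-U$.*

*Proof.* The two sets of accurate outputs are disjoint, so group privacy would give $1-\beta\le e^{\varepsilon k}\beta$. □

Put

$$\rho=\lceil1/\varepsilon\rceil,\qquad B(\mathbf I)=DS^{(\rho)}(\mathbf I).$$

Then $DS(\mathbf I)\le B(\mathbf I)\le\rho\,DS(\mathbf I)$. For $\varepsilon\le1$ and $\beta\le1/10$, Lemma 4.1 applies with $k=\rho$. We therefore measure the *optimality ratio* as the error divided by $B(\mathbf I)$. For constant $\varepsilon$, this agrees with [8] up to a constant.

*The Best Truncation.* For $k\ge0$, define

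$$\mathcal E(k)=\min_{\tau\ge0}\{Q(\mathbf I)-Q(\mathbf I,\tau)+k\tau\}.$$

**Lemma 4.2.** *$\mathcal E(k)$ is nondecreasing, $\mathcal E(k)/k$ is nonincreasing, and $\mathcal E(k)\le k\,DS(\mathbf I)$. For integers $k\ge1$, we have $\mathcal E(k)\le\frac e{e-1}DS^{(k)}(\mathbf I)$.*

*Proof.* The two monotonicity claims hold for each fixed $\tau$, and the third claim follows by taking $\tau=DS(\mathbf I)$. By (3) and Lagrangian duality,

$$\mathcal E(k)=\max\Bigl\{\sum_j\psi_j\min(1,x(D_j))\;:\;x\ge0,\ \|x\|_1\le k\Bigr\}.$$

This is the LP relaxation of maximum coverage, whose integrality gap is known [2]. For completeness, take an optimal $x$ and make $k$ independent draws, each picking user $v$ with probability $x_v/k$. The drawn set meets $D_j$ with probability at least $1-e^{-x(D_j)}\ge(1-1/e)\min(1,x(D_j))$. □

*The Gap Index.* The quantity $B(\mathbf I)/\rho$ is the average contribution of the $\rho$ most influential users. We compare it with the sensitivity that remains after a deletion. Fix $\alpha\in(0,1]$.

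**Definition 4.3.** The *gap* of a set $U$ of users is

$$\Gamma(U)=\ln\left(1+\ln^+\frac{B(\mathbf I)/\rho}{\max\{1,DS(\mathbf I-U)\}}\right).$$

We call $U$ an *outlier set* if $\varepsilon|U|\le(1+\alpha)\,\ell\,\Gamma(U)$. The *gap index* $\lambda(\mathbf I)$ is the largest gap of an outlier set.

The empty set is an outlier set with gap 0. Hence

$$0\le\lambda(\mathbf I)\le\ln(1+\ln^+DS(\mathbf I)).\tag{4}$$

*Example 4.4.* Let $\varepsilon\le1$, fix $0<a<1$, and give the $i$th customer $\lfloor\Delta i^{-a}\rfloor$ orders. Then $B/\rho\le\Delta\rho^{-a}/(1-a)$ and $\max\{1,DS(\mathbf I-U)\}\ge\frac\Delta2(|U|+1)^{-a}$. The fraction in Definition 4.3 is therefore at most $\frac2{1-a}(1+\varepsilon|U|)$. An outlier set with gap $\Gamma$ has $\varepsilon|U|\le2\Gamma$, so

$$e^\Gamma\le1+\ln\tfrac2{1-a}+\ln(1+2\Gamma).$$

Thus $\lambda(\mathbf I)$ is bounded independently of $\Delta$ and $\varepsilon$. GapT will have error $O(\Delta/\varepsilon^{1-a})$, while (1) gives $O(\Delta\log\log\Delta/\varepsilon)$. □

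## 5 GapT: Gap-Adaptive Truncation

GapT scans increasing thresholds and tries to stop when $Q(\mathbf I,\cdot)$ has become flat. A threshold at which the slope is $s$ causes a premature stop with probability about $e^{-\varepsilon s}$. A union bound that treats all thresholds alike produces the double logarithm. We show instead that a long run of thresholds with small slope certifies an outlier set with a large gap.

### 5.1 Slopes of the Truncation LP

Let $\gamma=\alpha/12$ and $\tau_i=\gamma^{1-i}$. For $i\ge0$, define

$$s_i=\frac{Q(\mathbf I,\tau_{i+1})-Q(\mathbf I,\tau_i)}{\tau_{i+1}-\tau_i}.$$

By Lemma 3.1, the $s_i$ are non-negative and nonincreasing, and $s_i=0$ once $\tau_i\ge DS(\mathbf I)$. On stopping at index $i$, we will truncate at $\hat\tau_i$, where $\hat\tau_0=0$ and $\hat\tau_i=\tau_{i+1}$ for $i\ge1$.

**Lemma 5.1.** *For every $i\ge0$:*

1. *$Q(\mathbf I)-Q(\mathbf I,\hat\tau_i)\le\mathcal E(s_i)$.*
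2. *If $s_i\ge k$, then $\mathcal E(k)\ge k\tau_i$.*
3. *There is a set $U_i$ of users with $|U_i|\le\ell s_i/(1-\gamma)$ and $DS(\mathbf I-U_i)\le\tau_{i+2}$.*

*Proof.* For part 1, it suffices that $Q(\mathbf I,\tau)\le Q(\mathbf I,\hat\tau_i)+s_i\tau$ for all $\tau$. For $i\ge1$, this follows from monotonicity when $\tau\le\tau_{i+1}$ and from concavity otherwise. For $i=0$, it follows from concavity and linearity on $[0,1]$.

For part 2, the expression minimized in $\mathcal E(k)$ is at least $k\tau_i$ when $\tau\ge\tau_i$. When $\tau<\tau_i$, concavity gives $Q(\mathbf I)-Q(\mathbf I,\tau)\ge k(\tau_i-\tau)$, with the same conclusion.

For part 3, let $x$ attain (3) at $\tau_{i+1}$. Using the same $x$ at $\tau_i$ shows that $\|x\|_1\le s_i$. Raising a coordinate $x_v$ by 1 costs $\tau_{i+1}$ and removes every term with $v\in D_j$. Optimality therefore implies

$$\sum_{j:\,v\in D_j}\psi_j(1-x(D_j))_+\le\tau_{i+1}\quad\text{for every }v.$$

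Let $U_i=\{v:x_v\ge(1-\gamma)/\ell\}$, which has the stated size. Every join result of $\mathbf I-U_i$ has $x(D_j)\le1-\gamma$. Hence $\gamma\,DS(\mathbf I-U_i)\le\tau_{i+1}$. □

### 5.2 The Mechanism for SJA Queries

**Algorithm 1: GapT.** *Input:* $\mathbf I,Q,\varepsilon,\beta,\alpha$.

1. Set $\eta=\varepsilon\left(\frac{1-\gamma}{1+\gamma}\right)^2$, $\;b=\ln\frac3\beta$, $\;k_1=\frac b{\gamma^4\varepsilon}$, and $k_0=k_1+\frac b{\gamma\eta}$.
2. Draw $Z\ge0$ with $\Pr[Z>z]=(1+z)^{-\gamma}$.
3. With $w_i=e^{\eta(k_0-s_i)}$, let $\hat\imath$ be the first $i\ge0$ such that $w_0+\dots+w_i\ge Z$.
4. If $\hat\imath=0$, return 0. Otherwise return $Q(\mathbf I,\hat\tau_{\hat\imath})+Lap\bigl(\hat\tau_{\hat\imath}/(\gamma\varepsilon)\bigr)$.

Once $\tau_i\ge DS(\mathbf I)$, all weights equal $e^{\eta k_0}$, and one division finds $\hat\imath$. The algorithm thus solves $O(1+\ln^+DS(\mathbf I))$ truncation LPs and runs in polynomial time, counting sampling and real arithmetic outside the LPs at unit cost. It does not compute $\lambda(\mathbf I)$ and needs no bound on the global sensitivity.

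**Lemma 5.2.** *GapT is $\varepsilon$-DP.*

*Proof.* By Lemma 3.1(1), adding a user changes each $s_i$ by an amount in $[-\frac\gamma{1-\gamma},\frac1{1-\gamma}]$. Each $w_i$ is therefore multiplied by a factor in $[e^{-a},e^{\gamma a}]$, where $a=\eta/(1-\gamma)$. With $W_i=\sum_{j<i}w_j$,

$$\Pr[\hat\imath=i]=\gamma w_i\int_0^1(1+W_i+uw_i)^{-1-\gamma}\,du.$$

The quantity $1+W_i+uw_i$ is also multiplied by a factor in $[e^{-a},e^{\gamma a}]$. So the logarithm of this probability changes by an amount between $-a-(1+\gamma)\gamma a$ and $\gamma a+(1+\gamma)a$. Both are at most $(1+\gamma)^2a=(1-\gamma)\varepsilon$ in absolute value. Given $\hat\imath$, line 4 is $\gamma\varepsilon$-DP, and composition finishes the proof. □

*Utility Analysis.* Let $C_\alpha=2(12/\alpha)^5$ and

$$\kappa=\frac{\lambda(\mathbf I)+C_\alpha\ln(3/\beta)}\varepsilon.$$

**Theorem 5.3.** *Let $\varepsilon>0$, $\beta\in(0,1)$ and $\alpha\in(0,1]$. For every SJA query with non-negative integer weights and every instance $\mathbf I$, GapT returns a $\tilde Q(\mathbf I)$ such that, with probability at least $1-\beta$,*

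$$|\tilde Q(\mathbf I)-Q(\mathbf I)|\le(1+\alpha)\,\mathcal E(\kappa).$$

*Proof.* Write $\lambda=\lambda(\mathbf I)$. We will use

$$\frac{(1+\gamma)^3}{(1-\gamma)^4}\le1+12\gamma=1+\alpha.\tag{5}$$

This holds because the left side is convex in $\gamma$ and the inequality is true at $\gamma=0$ and $\gamma=1/12$. Let $m$ be the first index with $s_m\le k_1$. If $m\ge1$, Lemma 5.1(2) gives

$$\tau_{m-1}\le\mathcal E(k_1)/k_1.\tag{6}$$

*Step 1: the noise is small.* We have $w_m\ge e^{b/\gamma}$, so $\Pr[\hat\imath>m]\le\Pr[Z>w_m]\le\beta/3$. Suppose $\hat\imath\le m$. If $\hat\imath=0$, there is no noise. Otherwise, except with probability $\beta/3$, the noise has magnitude at most

$$\frac{b\,\tau_{m+1}}{\gamma\varepsilon}=\gamma k_1\tau_{m-1}\le\gamma\,\mathcal E(k_1).$$

*Step 2: early indices give sets with large gaps.* Suppose $m\ge1$. If $\varepsilon\le1$, then $k_1\ge\rho$, and Lemma 4.2 gives $\mathcal E(k_1)/k_1\le\frac e{e-1}B(\mathbf I)/\rho$. If $\varepsilon>1$, the same bound holds because $B(\mathbf I)/\rho=DS(\mathbf I)$. With (6), we get $B(\mathbf I)/\rho\ge\gamma\tau_{m-1}=\tau_{m-2}$.

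For $i<m$, put $d_i=m-i$ and take $U_i$ from Lemma 5.1(3). Since $\tau_{i+2}\ge1$, the fraction in the definition of $\Gamma(U_i)$ is at least $\tau_{m-2}/\tau_{i+2}=\gamma^{-(d_i-4)}$. As $\ln(1/\gamma)\ge1$,

$$e^{\Gamma(U_i)}\ge\max\{1,d_i-3\}\ge d_i/4.\tag{7}$$

*Step 3: the scan does not stop too early.* Let

$$\kappa'=\frac\lambda\eta+\frac1\gamma\left(k_0+\frac1\eta\ln\frac{18}{\gamma\beta}\right).$$

The indices with $s_i>\kappa'$ form a prefix and are all less than $m$. Since $\Pr[Z\le z]\le z$,

$$\Pr[s_{\hat\imath}>\kappa']\le e^{\eta k_0}\sum_{i:\,s_i>\kappa'}e^{-\eta s_i}.$$

We split the sum in two.

If $U_i$ is an outlier set, then (7) gives $d_i\le4e^\lambda$. There are at most $4e^\lambda$ such indices, and they contribute at most $4e^{\lambda-\eta\kappa'}$.

If $U_i$ is not an outlier set, its size bound gives $\varepsilon s_i>(1-\gamma)(1+\alpha)\Gamma(U_i)$. By (5), this implies $(1-\gamma)\eta s_i\ge(1+\gamma)\Gamma(U_i)$. Then (7) yields

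$$e^{-\eta s_i}\le e^{-\gamma\eta\kappa'}(4/d_i)^{1+\gamma}.$$

The $d_i$ are distinct, and $\sum_{d\ge1}(4/d)^{1+\gamma}\le4^{1+\gamma}(1+1/\gamma)\le5/\gamma$. Altogether,

$$\Pr[s_{\hat\imath}>\kappa']\le e^{\eta k_0}\left(4e^{\lambda-\eta\kappa'}+\frac5\gamma e^{-\gamma\eta\kappa'}\right)\le\frac{4\gamma\beta}{18}+\frac{5\beta}{18}<\frac\beta3.$$

*Step 4: conclusion.* Outside the three failure events, the bias is at most $\mathcal E(\kappa')$ by Lemma 5.1(1). The total error is then at most $(1+\gamma)\mathcal E(\kappa')$. Using $\eta\le\varepsilon$ and $b>1$,

$$\eta\kappa'\le\lambda+\frac b{\gamma^5}+\frac b{\gamma^2}+\frac{b+\ln(6/\gamma)}\gamma\le\lambda+\frac{2b}{\gamma^5}=\varepsilon\kappa.$$

Lemma 4.2 now gives $\mathcal E(\kappa')\le(\varepsilon/\eta)\mathcal E(\kappa)$. Finally, $(1+\gamma)\varepsilon/\eta\le1+\alpha$ by (5). □

**Corollary 5.4.** *With probability at least $1-\beta$, the error of GapT is at most*

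$$(1+\alpha)\frac{DS(\mathbf I)}\varepsilon\Bigl(\lambda(\mathbf I)+C_\alpha\ln\frac3\beta\Bigr).$$

*If $\varepsilon\le1$, it is also at most $(1+\alpha)\frac e{e-1}\bigl(\lambda(\mathbf I)+C_\alpha\ln\frac3\beta\bigr)B(\mathbf I)$.*

*Proof.* Lemma 4.2 gives $\mathcal E(\kappa)\le\kappa\,DS(\mathbf I)$. For $\varepsilon\le1$ we have $\kappa\ge\rho$, so it also gives $\mathcal E(\kappa)\le\frac\kappa\rho\cdot\frac e{e-1}B(\mathbf I)$. □

### 5.3 Handling SPJA Queries

An SPJA query $Q$ sums the weights $\psi(p)$ of the distinct projected results $p$. Let $E_p$ index the join results that project to $p$. Let $Q^\circ$ be the SJA query without the projection, in which each $j\in E_p$ has weight $\psi_j=\psi(p)$. The *indirect sensitivity* $IS(\mathbf I)$ of [8] is the quantity $DS(\mathbf I)$ for $Q^\circ$.

The truncated value $Q(\mathbf I,\tau)$ of [8] is the maximum of $\sum_p\min\{\psi(p),\sum_{j\in E_p}u_j\}$ over the feasible solutions $u$ of the LP for $Q^\circ$. It has sensitivity at most $\tau$ by the argument of Lemma 3.1(1); see [8, Lemma 5.7]. We run lines 1–3 of GapT on $Q^\circ$ and use this truncated value in line 4.

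**Theorem 5.5.** *This mechanism is $\varepsilon$-DP. With probability at least $1-\beta$, its error is at most $(1+\alpha)\mathcal E(\kappa)\le(1+\alpha)\kappa\,IS(\mathbf I)$, where $\mathcal E$ and $\kappa$ are those of $Q^\circ$.*

*Proof.* The privacy proof and the noise bound are unchanged. Let $u$ be optimal for $Q^\circ(\mathbf I,\tau)$. The weight that $p$ loses under $u$ is at most $\psi_j-u_j$ for any one $j\in E_p$, and the sets $E_p$ are disjoint. Hence $0\le Q(\mathbf I)-Q(\mathbf I,\tau)\le Q^\circ(\mathbf I)-Q^\circ(\mathbf I,\tau)$ for all $\tau\ge0$, and the bias bound carries over. □

This replaces the factor $\log\log IS(\mathbf I)$ in [8, Theorem 6.13] by the gap index of $Q^\circ$.

## 6 A Matching Lower Bound Around Every Instance

No lower bound can hold at a single instance, since a constant mechanism may be exact there. We therefore ask for the best ratio that can be guaranteed *near* a given instance. Throughout this section, $\varepsilon\le1$.

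Call an SJA query *itemized* if every join result $q_j$ has a tuple of its own, its *item*, with two properties. The item references all users in $D_j$. Changing or deleting it can give $q_j$ any smaller non-negative integer weight, while leaving all other join results and all references intact. Both queries in Example 1.1 are itemized, and so are the corresponding sums of a non-negative integer column of $R_2$.

Let $\mathcal N_r(\mathbf I)$ consist of the instances obtained by picking at most $r$ users and either deleting them or lowering, through the items, the weights of join results that reference them.

We use the Beck–Fiala theorem [4]: if every element of a finite set system lies in at most $h$ sets, then any values in $[0,1]$ on the elements can be rounded to $\{0,1\}$ so that the sum over each set changes by at most $h$.

**Lemma 6.1.** *Let $Q$ be itemized, $U$ a set of users of $\mathbf I$, $k\ge\rho$ an integer, and $\xi\in(0,1/4]$. Suppose that*

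$$m=\left\lfloor\frac{e^{\Gamma(U)}-1-\ln(\ell+2)}{\ln(1/\xi)}\right\rfloor-1\ge1.$$

*Then there are $\mathbf I_1,\dots,\mathbf I_m\in\mathcal N_{|U|+k}(\mathbf I)$ with*

$$DS(\mathbf I_t)\le(1+\xi)\xi^tDS(\mathbf I),\qquad B(\mathbf I_t)\le2\ell\,\xi^tB(\mathbf I),$$

*such that every $\varepsilon$-DP mechanism $M$ satisfies*

$$\frac1m\sum_{t=1}^m\Pr\Bigl[|M(\mathbf I_t)-Q(\mathbf I_t)|\le(1-3\xi)\,\xi^tDS^{(k)}(\mathbf I)\Bigr]\le\frac{e^{\varepsilon k}}m.$$

*Proof.* Write $B=B(\mathbf I)$, $L=DS^{(k)}(\mathbf I)\ge B$, and $\sigma=\max\{1,DS(\mathbf I-U)\}$. The choice of $m$ ensures that

$$(\ell+2)\sigma\le\xi^{t+1}B/\rho\qquad(1\le t\le m).\tag{8}$$

Let $T$ be a set of at most $k$ users attaining $L$. We form $\mathbf I_t$ as follows.

- A join result that references $T$ gets weight $\lfloor\xi^t\psi_j\rfloor$ or $\lfloor\xi^t\psi_j\rfloor+1$, which is at most $\psi_j$. We round by Beck–Fiala, with one set per user and one set containing all these results. Each of these sums then has rounding error at most $\ell+1$.
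- A join result that references $U$ but not $T$ gets weight 0, in the same way for every $t$.
- All other join results are unchanged.

By (8), every user $v$ satisfies

$$S(\mathbf I_t,v)\le\xi^tS(\mathbf I,v)+(\ell+1)+\sigma\le\xi^t\bigl(S(\mathbf I,v)+\xi B/\rho\bigr).$$

Since $B/\rho\le DS(\mathbf I)$, this gives the bound on $DS(\mathbf I_t)$. The values $S(\mathbf I,v)$ of any $\rho$ users sum to at most $\ell B$, because each join result is counted at most $\ell$ times. This gives the bound on $B(\mathbf I_t)$.

The items that depend on $t$ all reference $T$. So $\mathbf I^*=\mathbf I_t-T$ is the same for all $t$, and it is at most $k$ steps from each $\mathbf I_t$. By (8), $Q(\mathbf I_t)-Q(\mathbf I^*)$ lies between $(1-\xi)\xi^tL$ and $(1+\xi)\xi^tL$. The $t$th event in the statement therefore implies

$$M(\mathbf I_t)-Q(\mathbf I^*)\in[2\xi^{t+1}L,\;2\xi^tL).$$

These intervals are disjoint, so the probabilities that $M(\mathbf I^*)-Q(\mathbf I^*)$ falls in them sum to at most 1. Group privacy completes the proof. □

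We first deduce that the leading constant of GapT is optimal.

**Corollary 6.2.** *Fix $\varepsilon\le1$ and consider order counting. Suppose an $\varepsilon$-DP mechanism has error at most $c\cdot DS(\mathbf I)$ with probability at least $1/2$ on every instance with $DS(\mathbf I)\le\Delta$. Then $c\ge(1-o(1))\ln\ln\Delta/\varepsilon$ as $\Delta\to\infty$.*

*Proof.* Fix $\xi$, and take $k=\lfloor(1-\xi)\ln\ln\Delta/\varepsilon\rfloor$ customers with $\Delta$ orders each. Apply Lemma 6.1 with $U$ the set of all of them. Then $m=\Theta(\ln\Delta)$, so $e^{\varepsilon k}/m\to0$. Some $\mathbf I_t$ thus has error above $(1-3\xi)\xi^tk\Delta$ with probability greater than $1/2$, while $DS(\mathbf I_t)\le(1+\xi)\xi^t\Delta\le\Delta$. Hence $c\ge\frac{1-3\xi}{1+\xi}k$. Now let $\xi\to0$. □

For the per-instance statement, define the *best local ratio* $c_r^*(\mathbf I)$ as the infimum of the $c$ for which some $\varepsilon$-DP mechanism $M$ satisfies

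$$\Pr\bigl[|M(\mathbf I')-Q(\mathbf I')|\le c\,B(\mathbf I')\bigr]\ge1-\beta\quad\text{for all }\mathbf I'\in\mathcal N_r(\mathbf I).$$

The mechanism $M$ may be designed for $\mathbf I$ and may take unlimited time.

**Theorem 6.3.** *Let $Q$ be itemized, $\varepsilon\le1$, $\beta\le1/10$ and $\alpha=1$. For every instance $\mathbf I$ and $r=3\ell\kappa$,*

$$\mathcal E(\kappa)=O\bigl(c_r^*(\mathbf I)\cdot B(\mathbf I)\bigr),$$

*where the constant depends only on $\ell$. Thus the optimality ratio of GapT on $\mathbf I$ is $O(c_r^*(\mathbf I))$.*

*Proof.* We may assume $B(\mathbf I)>0$. Let $k'=\max\{\rho,\lfloor\varepsilon^{-1}\ln\frac1{2\beta}\rfloor\}$. Then $k'\le r$ and $\beta(1+e^{\varepsilon k'})<1$. Deleting users does not increase $B$, so Lemma 4.1 gives

$$c_r^*(\mathbf I)B(\mathbf I)\ge DS^{(k')}(\mathbf I)/2.$$

Next suppose that $\lambda=\lambda(\mathbf I)$ exceeds a sufficiently large constant $\lambda_0(\ell)\ge4$. Apply Lemma 6.1 to an outlier set $U$ with gap $\lambda$, taking $\xi=1/4$ and $k''=\lfloor\lambda/(2\varepsilon)\rfloor\ge\rho$. Then $|U|+k''\le r$ and $m\ge2e^{\lambda/2}\ge2e^{\varepsilon k''}$. So every mechanism has, on some $\mathbf I_t$ and with probability at least $1/2$, error greater than

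$$\tfrac14\xi^tDS^{(k'')}(\mathbf I)\ge\frac{DS^{(k'')}(\mathbf I)}{8\ell B(\mathbf I)}\,B(\mathbf I_t).$$

Hence $c_r^*(\mathbf I)B(\mathbf I)\ge DS^{(k'')}(\mathbf I)/(8\ell)$.

Let $k=\max\{k',k''\}$ if $\lambda>\lambda_0$, and $k=k'$ otherwise. In both cases $\kappa=O(k)$. Lemma 4.2 gives $\mathcal E(\kappa)=O(\mathcal E(k))=O(DS^{(k)}(\mathbf I))$, which proves the claim. □

## 7 The Gap Index of Sampled Instances

We now show that a large gap index cannot persist as a database grows, however the data are chosen. Give each user of $\mathbf I$ an independent uniform arrival time in $[0,1]$. Let $\mathbf I^{(j)}$ be the snapshot at time $2^{-j}$, obtained by deleting the users who arrive later.

**Theorem 7.1.** *Let $\varepsilon\le1$ and $n\ge1$, and let $J$ be uniform in $\{0,\dots,n-1\}$, independently of the arrival times. For every SJA query and every instance $\mathbf I$,*

$$\mathbb E\Bigl[e^{\lambda(\mathbf I^{(J)})/2}\Bigr]\le1+8\Bigl(3+\log_2\frac{2\ell}\varepsilon\Bigr)\frac{\ln^+DS(\mathbf I)}n.$$

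*Proof.* Put $c=2\ell/\varepsilon$ and $X_j=\ln^+DS(\mathbf I^{(j)})$. The $X_j$ are non-negative and nonincreasing. Define

$$\omega_h=\min\{1,c\,2^{-h}\},\qquad Y_j=\sum_{h\ge0}\omega_h(X_{j+h}-X_{j+h+1}).$$

Telescoping in $j$ gives

$$\sum_{j<n}Y_j\le X_0\sum_{h\ge0}\omega_h\le(3+\log_2c)X_0.\tag{9}$$

Condition on $\mathbf I^{(j)}$, and suppose its gap index $\lambda$ is positive. Let $U$ be an outlier set with gap $\lambda$, so that $1\le|U|\le c\lambda$. Put $H=\lceil\log_2(2|U|)\rceil$. Each user of $U$ is still present in $\mathbf I^{(j+H)}$ with probability $2^{-H}$. With probability at least $1/2$, none of them is. In that event $DS(\mathbf I^{(j+H)})\le DS(\mathbf I^{(j)}-U)$. Since $B/\rho\le DS$, Definition 4.3 then gives

$$X_j-X_{j+H}\ge e^\lambda-1.$$

For $h<H$ we have $2^h<2c\lambda$, so $\omega_h\ge1/(1+2\lambda)$. Therefore

$$\mathbb E\bigl[Y_j\mid\mathbf I^{(j)}\bigr]\ge\frac{e^\lambda-1}{2(1+2\lambda)}\ge\frac{e^{\lambda/2}-1}8,$$

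where the last step uses $e^{\lambda/2}+1\ge(1+2\lambda)/4$. The bound also holds when $\lambda=0$. Average over $j$ and apply (9). □

Suppose $\mathbf I$ has $N$ users and $DS(\mathbf I)\le N^{O(1)}$, as it does for every fixed graph pattern on every simple graph. Take $\varepsilon$ constant and $n=\Theta(\log N)$; for example, we may keep only the snapshots with at least $N^{0.99}$ users in expectation. Then $\lambda(\mathbf I^{(J)})$ has constant expectation and an exponential tail. By Corollary 5.4, for constant $\beta$, GapT has a constant optimality ratio on a typical snapshot.

## 8 Utility Analysis of OPT²

OPT² tries $\tau=2,4,8,\dots$ and halts at the first threshold for which

$$\hat G(\mathbf I,\tau)+Lap(6/\varepsilon)>\tilde T.$$

Here $\tilde T=-9\ln(4/\beta)/\varepsilon+Lap(3/\varepsilon)$ is drawn once, and the score $\hat G$ is at least minus the number of users. It then releases $Q(\mathbf I,\tau)+Lap(3\tau/\varepsilon)$ [8, Section 6]. No sharper analysis of this mechanism can give Theorem 5.3.

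**Proposition 8.1.** *Fix $\varepsilon\le1$, $\beta$ and $\alpha$. Let $\mathbf I$ consist of $k=\lceil3\ln\ln\Delta/\varepsilon\rceil$ customers with $\Delta$ orders each. As $\Delta\to\infty$, OPT² has error $\Omega(\Delta\log\log\Delta/\varepsilon)$ with probability at least $0.99-o(1)$. GapT has error $O(\Delta/\varepsilon)$ with probability at least $1-\beta$.*

*Proof.* We have $\Pr[\tilde T>0]\le1/128$. Given $\tilde T\le0$, each round halts with probability at least $\frac12e^{-\varepsilon k/6}=\Omega((\ln\Delta)^{-1/2})$. So, with probability $1-o(1)$, OPT² halts within $\frac12\log_2\Delta$ rounds, at some $\tau\le\sqrt\Delta$. Its output is then $o(\Delta)$ with probability $1-o(1)$, while $Q(\mathbf I)=k\Delta$.

The only set with a positive gap is the set of all customers. It is not an outlier set, because $\varepsilon k>2\ln(1+\ln\Delta)$ for large $\Delta$. Thus $\lambda(\mathbf I)=0$, and Corollary 5.4 applies. □

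## 9 Additional Discussion

The upper bound holds for all SJA queries with non-negative integer weights, but our lower bound needs an itemized query. For a pattern such as the triangle, one tuple can take part in many join results, and we do not know whether (2) is tight around every graph. For SPJA queries, our bound is stated in terms of the projection-free query, and we make no optimality claim. Finally, $C_\alpha$ is too large for (2) to beat (1) numerically at realistic data sizes. Reducing it is a natural next step.
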